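# The exact convergence factor and finite termination of the Lagrangian finite generation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets proved that their finite generation method for linear-quadratic stochastic programming converges linearly when the quadratic terms dominate the primal-dual coupling up to a constant $\rho$. Under their hypotheses, we show that every iteration multiplies the dual error by at most $(\rho/(1+\rho))^2$, and that this factor can be attained in every iteration. If in addition the solution is strictly complementary, the method terminates at an exact solution, provided it retains the current dual iterate and the last $n+1$ generated points. Here $n$ is the number of first-stage variables, so the number of retained points does not depend on the number of scenarios. Termination can fail if only the last $n$ generated points are retained. Without strict complementarity it can fail even if all are retained.

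*Key words:* Stochastic Programming, Finite Generation, Conditional Gradient Methods, Convergence Rates, Finite Termination.

## 1. Introduction

A two-stage stochastic program typically has a modest number of first-stage variables and a very large number of scenarios. The finite generation method of Rockafellar and Wets [11] exploits this imbalance. It solves the dual problem over the convex hull of a few points, and then finds a new point by treating each scenario separately. We determine the exact worst-case rate of this process, and how many recent points must be kept for it to end at an exact solution.

Let $\Omega$ be a finite probability space whose elements have positive probability, and let $E$ denote expectation. The problem is

$$\text{minimize}\quad F(x)=c\cdot x+\tfrac12x\cdot Cx+E\psi_\omega(x)\quad\text{over } x\in X, \tag{P}$$

where

$$\psi_\omega(x)=\max_{z_\omega\in Z_\omega}\{z_\omega\cdot[h_\omega-T_\omega x]-\tfrac12z_\omega\cdot H_\omega z_\omega\}. \tag{1.1}$$

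The sets $X\subset\mathbb R^n$ and $Z_\omega\subset\mathbb R^m$ are nonempty convex polyhedra, and $C$ and $H_\omega$ are symmetric and positive semidefinite. We keep the two standing assumptions of [11]. For each $v$, the minimizers of $v\cdot x+\frac12x\cdot Cx$ on $X$ form a nonempty bounded set. For each $x\in X$ and $\omega\in\Omega$, so do the maximizers in (1.1).

The main result of [11], Theorem 5, gives a linear rate when $C$ is positive definite and

$$z_\omega\cdot T_\omega C^{-1}T_\omega^*z_\omega\le\rho\, z_\omega\cdot H_\omega z_\omega\quad\text{for all } z_\omega\in\mathbb R^m,\ \omega\in\Omega. \tag{1.2}$$

The dual error is then multiplied in each iteration by at most $\rho$ if $\rho\le\frac12$, and by at most $1-1/(4\rho)$ otherwise. Only two points need be kept.

In its two-point form, the algorithm is the generalized conditional gradient method with exact line search. Later analyses of its linear convergence include [4, 8, 13]. The best general factor known to us is $\rho/(1+\rho)$. It follows from the dual ascent estimate of Shalev-Shwartz and Zhang [12] with a single block; see also [3, Lemma 2.2]. In Section 3 we lower the factor to

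$$\tau=\Big(\frac{\rho}{1+\rho}\Big)^2, \tag{1.3}$$

which is the exact worst-case value for this algorithm. Accelerated methods such as [2, 3] are different algorithms and can have a better dependence on large $\rho$.

In Section 4 we pass from linear convergence to finite termination. Under the hypotheses of [11, Theorem 5] just stated, together with strict complementarity, polytopes with $n+2$ generators suffice. If $C$ and all $H_\omega$ are positive definite, this covers almost every choice of the linear terms.

Finiteness with limited memory is known for restricted simplicial decomposition [5] and for the limited memory Kelley method [14]. Those methods draw their generators from a finite set of vertices, whereas the maximizers in (1.1) range over a continuum. For fully quadratic problems, Zhu and Rockafellar [15], building on the finite-envelope methods of [10], obtained finite termination under local assumptions for a primal-dual conjugate gradient method with restarts. Our result concerns the unmodified algorithm of [11]. It rests on the fact that nonoptimal iterates near the solution make pairwise obtuse angles.

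Section 5 shows that neither the factor (1.3) nor the length of memory can be reduced, and that strict complementarity cannot be dropped altogether.

## 2. Lagrangian framework and the algorithm

Give $(\mathbb R^m)^\Omega$ the inner product $z\cdot z'=E\{z_\omega\cdot z'_\omega\}$, and put $Z=\prod_\omega Z_\omega$. Define $h$, $Tx$ and $Hz$ componentwise, so that $T^*z=ET_\omega^*z_\omega$. We write $|\cdot|$ for Euclidean norms and use the seminorms $\|x\|_C=(x\cdot Cx)^{1/2}$ and $\|z\|_H=(z\cdot Hz)^{1/2}$. The Lagrangian is

$$L(x,z)=c\cdot x+\tfrac12\|x\|_C^2+z\cdot(h-Tx)-\tfrac12\|z\|_H^2 .$$

Then $F(x)=\max_{z\in Z}L(x,z)$, and the dual problem is

$$\text{maximize}\quad G(z)=\min_{x\in X}L(x,z)\quad\text{over } z\in Z. \tag{D}$$

By [11, Theorems 1 and 2], $L$ has a saddle point on $X\times Z$, and also on $X\times Z'$ for every nonempty polytope $Z'\subset Z$. The saddle points on $X\times Z$ are the pairs of optimal solutions to (P) and (D). Let $\bar\alpha$ be the common optimal value.

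**Algorithm** [11]. Start from a nonempty polytope $Z^1\subset Z$ and repeat the following for $\nu=1,2,\dots$.

*Step 1.* Find a saddle point $(\bar x^\nu,\bar z^\nu)$ of $L$ on $X\times Z^\nu$, and put $\bar\alpha_\nu=L(\bar x^\nu,\bar z^\nu)$.

*Step 2.* Find a maximizer $z^\nu$ of $L(\bar x^\nu,\cdot)$ on $Z$ by solving the problems (1.1).

*Step 3.* Compute the duality gap $\varepsilon_\nu=L(\bar x^\nu,z^\nu)-\bar\alpha_\nu=F(\bar x^\nu)-G(\bar z^\nu)$.

*Step 4.* Select a polytope $Z^{\nu+1}\subset Z$ containing $\bar z^\nu$ and $z^\nu$.

We regard every run as continued indefinitely. It *terminates* if $\varepsilon_\nu=0$ for some $\nu$, which certifies that $\bar x^\nu$ and $\bar z^\nu$ are optimal. It has *memory $M$* if

$$z^k\in Z^j\quad\text{whenever } k\ge1 \text{ and } 0<j-k\le M. \tag{2.1}$$

Every run has memory 1. Memory $M$ can be maintained with $M+1$ generators, namely $\bar z^\nu$ and the latest $M$ points from Step 2. The cutting-plane rule $Z^{\nu+1}=\operatorname{co}(Z^\nu\cup\{z^\nu\})$ gives memory $M$ for all $M$.

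The dual error is $\bar\varepsilon_\nu=\bar\alpha-\bar\alpha_\nu$. It satisfies $0\le\bar\varepsilon_\nu\le\varepsilon_\nu$. It is nonincreasing, because $\bar\alpha_\nu=G(\bar z^\nu)=\max_{Z^\nu}G$ and $\bar z^\nu\in Z^{\nu+1}$.

In place of (1.2) we use the coupling condition

$$|z\cdot Tx|\le\sqrt\rho\,\|x\|_C\|z\|_H\quad\text{for all } x\in X-X,\ z\in Z-Z. \tag{2.2}$$

By homogeneity, it extends to the subspaces spanned by $X-X$ and $Z-Z$. It follows from (1.2), with the same $\rho$, by the Cauchy–Schwarz inequality, and it allows $C$ to be singular. If $C$ and all $H_\omega$ are positive definite, one can take for $\rho$ the largest eigenvalue of $C^{-1}E\{T_\omega^*H_\omega^{-1}T_\omega\}$. Operator bounds of this kind are used in [10, 15].

With a saddle point $(\bar x,\bar z)$ of $L$ on $X\times Z$ we associate the vectors

$$a=\nabla_xL(\bar x,\bar z),\qquad b=-\nabla_zL(\bar x,\bar z).$$

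Thus $a\cdot(x-\bar x)\ge0$ on $X$ and $b\cdot(z-\bar z)\ge0$ on $Z$. The following is a slight refinement of an estimate in [11, Theorem 3].

**Proposition 1.** *For every saddle point $(\bar x,\bar z)$ and every $\nu$,*

$$\tfrac12\|\bar x^\nu-\bar x\|_C^2+\tfrac12\|\bar z^\nu-\bar z\|_H^2+b\cdot(\bar z^\nu-\bar z)\le\bar\varepsilon_\nu. \tag{2.3}$$

**Proof.** Since $\bar x^\nu$ minimizes the quadratic function $L(\cdot,\bar z^\nu)$ on $X$,

$$\bar\alpha_\nu+\tfrac12\|\bar x-\bar x^\nu\|_C^2\le L(\bar x,\bar z^\nu)=\bar\alpha-b\cdot(\bar z^\nu-\bar z)-\tfrac12\|\bar z^\nu-\bar z\|_H^2.\qquad\square$$

## 3. Rate of convergence

**Theorem 1.** *Suppose that (2.2) holds, as it does when $C$ is positive definite and (1.2) holds. Then every run of the algorithm satisfies*

$$\bar\varepsilon_{\nu+1}\le\tau\,\bar\varepsilon_\nu\quad\text{for }\nu=1,2,\dots,\qquad\text{where }\tau=\Big(\frac\rho{1+\rho}\Big)^2. \tag{3.1}$$

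*Moreover, for every saddle point $(\bar x,\bar z)$ and all $\nu,\mu\ge1$,*

$$\|\bar x^{\nu+\mu}-\bar x\|_C^2+\|\bar z^{\nu+\mu}-\bar z\|_H^2\le2\tau^\mu\bar\varepsilon_\nu,\qquad \varepsilon_{\nu+\mu}\le(1+\rho)\tau^\mu\bar\varepsilon_\nu. \tag{3.2}$$

The factor $\tau$ is smaller than that of [11] for every $\rho>0$. For small $\rho$ it is of order $\rho^2$ instead of $\rho$. For large $\rho$, the resulting iteration bound is asymptotically one eighth of the bound in [11].

The usual argument bounds the dual ascent from below in terms of $\varepsilon_\nu$ and then uses $\varepsilon_\nu\ge\bar\varepsilon_\nu$. This amounts to estimating $\bar\alpha$ by $F(\bar x^\nu)$. We instead estimate $\bar\alpha$ by the value of $F$ partway toward the primal point that responds to the dual step. For this we need a standard upper estimate of $F$.

**Proposition 2.** *Under (2.2), one has $F(y)\le L(y,z^\nu)+\frac\rho2\|y-\bar x^\nu\|_C^2$ for all $y\in X$.*

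**Proof.** Let $z\in Z$. Since $z^\nu$ maximizes $L(\bar x^\nu,\cdot)$ on $Z$,

$$\begin{aligned}L(y,z)-L(y,z^\nu)&=L(\bar x^\nu,z)-L(\bar x^\nu,z^\nu)-(z-z^\nu)\cdot T(y-\bar x^\nu)\\&\le-\tfrac12\|z-z^\nu\|_H^2+\sqrt\rho\,\|z-z^\nu\|_H\|y-\bar x^\nu\|_C\\&\le\tfrac\rho2\|y-\bar x^\nu\|_C^2.\qquad\square\end{aligned}$$

**Proof of Theorem 1.** Fix $\nu$ and an arbitrary $x\in X$. Put $\kappa=1+\rho$ and

$$u=x-\bar x^\nu,\qquad v=z^\nu-\bar z^\nu,\qquad g=\nabla_xL(\bar x^\nu,\bar z^\nu)\cdot u,\qquad p=v\cdot Tu.$$

Step 1 gives $g\ge0$, and (2.2) gives $|p|\le\sqrt\rho\,\|u\|_C\|v\|_H$. Because $L$ is quadratic, for all $s,t\in[0,1]$ we have

$$L(\bar x^\nu+su,\bar z^\nu+tv)=\bar\alpha_\nu+t\varepsilon_\nu+\tfrac12t(1-t)\|v\|_H^2+sg-stp+\tfrac12s^2\|u\|_C^2. \tag{3.3}$$

Combine $\bar\alpha\le F(\bar x^\nu+su)$ with Proposition 2 and the case $t=1$ of (3.3). This yields

$$\bar\varepsilon_\nu\le\varepsilon_\nu+s(g-p)+\tfrac12\kappa s^2\|u\|_C^2\quad\text{for all } s\in[0,1]. \tag{3.4}$$

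Now write (3.3) with $s=1$, and bound its term $t\varepsilon_\nu$ from below by (3.4). For all $s,t\in[0,1]$ we get

$$\begin{aligned}L(x,\bar z^\nu+tv)-\bar\alpha_\nu-t\bar\varepsilon_\nu\ \ge\ &(1-st)g-t(1-s)p\\&+\tfrac12(1-\kappa ts^2)\|u\|_C^2+\tfrac12t(1-t)\|v\|_H^2.\end{aligned} \tag{3.5}$$

Choose

$$t=1-\tau=\frac{1+2\rho}{\kappa^2},\qquad s=\frac{\kappa}{1+2\rho}.$$

Then $\kappa st=1$ and $1-t=\rho t(1-s)$. The right side of (3.5) therefore equals

$$(1-st)g+\tfrac12(1-s)\big[\|u\|_C^2-2tp+\rho t^2\|v\|_H^2\big].$$

This is nonnegative, since the bracket is at least $(\|u\|_C-t\sqrt\rho\,\|v\|_H)^2$. The point $x$ was arbitrary and $t$ does not depend on it, so

$$G(\bar z^\nu+tv)\ge\bar\alpha_\nu+(1-\tau)\bar\varepsilon_\nu. \tag{3.6}$$

As $\bar z^\nu+tv\in Z^{\nu+1}$, this proves (3.1).

The first estimate in (3.2) now follows from (2.3). For the second, take $s=1$ and $t=1/\kappa$ in (3.3), which is the step used in [12]. Then $1-t=\rho t$, and the same completion of the square gives $L(x,\bar z^\nu+tv)\ge\bar\alpha_\nu+\varepsilon_\nu/\kappa$ for all $x\in X$. Hence $\varepsilon_\nu\le\kappa\bar\varepsilon_\nu$ for every $\nu$, and (3.1) finishes the proof. $\square$

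**Remark.** The proof of (3.6) does not use polyhedrality. It needs only (2.2), the convexity of $X$ and $Z$, weak duality, and the facts that $\bar x^\nu$ minimizes $L(\cdot,\bar z^\nu)$ and $z^\nu$ maximizes $L(\bar x^\nu,\cdot)$.

It therefore applies to the minimization of $f+\gamma$ on a Euclidean space, where $f$ is convex with $\beta$-Lipschitz gradient and $\gamma$ is closed, proper and $\lambda$-strongly convex, with $\beta,\lambda>0$. Let $X$ and $Z$ be the epigraphs of $f^*-\frac1{2\beta}|\cdot|^2$ and $\gamma-\frac\lambda2|\cdot|^2$, and take

$$L((x,\xi),(z,\zeta))=\xi+\tfrac1{2\beta}|x|^2-z\cdot x-\tfrac\lambda2|z|^2-\zeta.$$

Then (2.2) holds with $\rho=\beta/\lambda$. Also $-G(z,\zeta)\ge f(z)+\gamma(z)$ on $Z$, with equality for the least feasible $\zeta$. So the generalized conditional gradient method, with exact line search or with the fixed step $1-\tau$, multiplies the objective error by at most $(\beta/(\beta+\lambda))^2$ in each iteration.

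## 4. Finite termination

The *critical faces* of a saddle point $(\bar x,\bar z)$ (cf. [15]) are

$$X_0=\{x\in X\mid a\cdot(x-\bar x)=0\},\qquad Z_0=\{z\in Z\mid b\cdot(z-\bar z)=0\}.$$

We call the saddle point *strictly complementary* if $\bar x\in\operatorname{ri}X_0$ and $\bar z\in\operatorname{ri}Z_0$, where ri denotes relative interior. This is the geometric form of the usual condition on the multipliers of the active constraints.

We work under either of the following hypotheses. The second does not require any global coupling bound.

(A) Condition (2.2) holds for some $\rho\ge0$.

(B) $C$ is positive definite, and $H$ is positive definite on the subspace parallel to $Z_0$.

**Theorem 2.** *Let $(\bar x,\bar z)$ be a strictly complementary saddle point, let $d=\dim X_0$, and assume (A) or (B). There is a $\delta>0$, independent of the run, such that every run with memory $d+1$ satisfies*

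$$\bar\varepsilon_\nu\le\delta\quad\Longrightarrow\quad\varepsilon_{\nu+d+1}=0. \tag{4.1}$$

*Every such run terminates. Under (A), one has $\varepsilon_{k+d+2}=0$ for every integer $k\ge1$ with $\tau^k\bar\varepsilon_1\le\delta$.*

Since $d\le n$, the theorem applies to the rule

$$Z^{\nu+1}=\operatorname{co}\{\bar z^\nu,z^\nu,z^{\nu-1},\dots,z^{\nu-n}\}, \tag{4.2}$$

where points with index below 1 are omitted. This rule uses at most $n+2$ generators, whatever the size of $\Omega$ or the dimension of $Z_0$. It requires no knowledge of $\rho$, $\delta$ or the critical faces.

The proof rests on two propositions. The first is a face identification result in the spirit of Burke and Moré [1]. We need it in a quantitative form, because the averaged points $\bar z^\nu$ can remain outside $Z_0$ after the points $z^\nu$ have entered it.

**Proposition 3.** *Let $P$ be a convex polyhedron in a Euclidean space, and let $Q$ be symmetric and positive semidefinite. Suppose that $\ell\cdot p\ge0$ on $P$, and that $0\in\operatorname{ri}P_0$, where $P_0=\{p\in P\mid\ell\cdot p=0\}$. Put $V=\operatorname{span}P_0$. Then there is an $\eta>0$ with the following property. If*

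$$w\perp V\cap\ker Q\qquad\text{and}\qquad|w\cdot p|\le\eta|p|\ \text{ for all } p\in\operatorname{span}P,$$

*then every minimizer $\hat p$ of $q(p)=(\ell+w)\cdot p+\frac12p\cdot Qp$ on $P$ lies in $P_0$ and satisfies*

$$|(Q\hat p+w)\cdot p|\le\tfrac12\,\ell\cdot p\quad\text{for all } p\in P. \tag{4.3}$$

**Proof.** The constants $\gamma_i$ below depend only on $P$, $Q$ and $\ell$. Let $V'$ be the orthogonal complement of $V\cap\ker Q$ in $V$. Since $Q$ is positive definite on $V'$, there is a unique $p'\in V'$ such that $e=Qp'+w$ is orthogonal to $V'$, and $|p'|\le\gamma_1\eta$. Both $Qp'$ and $w$ are orthogonal to $V\cap\ker Q$, so $e\perp V$. Moreover $|e\cdot p|\le\gamma_2\eta|p|$ on $\operatorname{span}P$.

Hoffman's error bound [6] gives $\operatorname{dist}(p,P_0)\le\gamma_3\,\ell\cdot p$ for $p\in P$. Since $e\perp P_0$, it follows that $|e\cdot p|\le\gamma_2\gamma_3\eta\;\ell\cdot p$ on $P$.

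Take $\eta$ so small that $\gamma_2\gamma_3\eta\le\frac12$ and that $P_0$ contains the closed ball in $V$ of radius $\gamma_1\eta$ about 0. Then $p'\in P_0$, and for $p\in P$ we have

$$q(p)-q(p')=(\ell+e)\cdot p+\tfrac12(p-p')\cdot Q(p-p')\ge\tfrac12\,\ell\cdot p+\tfrac12(p-p')\cdot Q(p-p').$$

A minimizer $\hat p$ must therefore have $\ell\cdot\hat p=0$ and $Q\hat p=Qp'$. Thus $Q\hat p+w=e$, and (4.3) follows. $\square$

In Proposition 4 and in the proofs of Theorems 2 and 3, we translate the variables so that $(\bar x,\bar z)=(0,0)$. Then

$$L(x,z)=\bar\alpha+a\cdot x+\tfrac12\|x\|_C^2-z\cdot Tx-b\cdot z-\tfrac12\|z\|_H^2. \tag{4.4}$$

**Proposition 4.** *Let $\Phi$ be a nonempty convex subset of $X_0$. Let $J$ be a finite set of iteration indices such that $z^k\in Z^j$ whenever $k,j\in J$ and $k<j$. Suppose that every $j\in J$ satisfies $\bar\varepsilon_j>0$ and*

$$\bar x^j\in\Phi,\qquad\bar z^j\cdot Tx=x\cdot C\bar x^j\quad\text{for all } x\in\Phi, \tag{4.5}$$

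$$z^j\in Z_0,\qquad|z\cdot(Hz^j+T\bar x^j)|\le\tfrac12\,b\cdot z\quad\text{for all } z\in Z. \tag{4.6}$$

*Then $J$ has at most $\dim\Phi+1$ elements.*

**Proof.** For $j\in J$, condition (4.5) gives $a\cdot\bar x^j=0$ and $\bar z^j\cdot T\bar x^j=\|\bar x^j\|_C^2$. Hence, by (4.4),

$$\bar\varepsilon_j=b\cdot\bar z^j+\tfrac12\|\bar x^j\|_C^2+\tfrac12\|\bar z^j\|_H^2. \tag{4.7}$$

Let $k<j$ be in $J$. The point $\bar z^j$ maximizes $L(\bar x^j,\cdot)$ on $Z^j$, which contains $z^k$. Therefore

$$(b+T\bar x^j+H\bar z^j)\cdot(z^k-\bar z^j)\ge0.$$

Since $b\cdot z^k=0$, this reads

$$z^k\cdot T\bar x^j+\bar z^j\cdot Hz^k\ge b\cdot\bar z^j+\|\bar x^j\|_C^2+\|\bar z^j\|_H^2. \tag{4.8}$$

We treat the two terms on the left in turn. Condition (4.6) for the index $j$, with $z=z^k$, gives

$$z^k\cdot T\bar x^j=-z^j\cdot Hz^k.$$

Condition (4.6) for the index $k$, with $z=\bar z^j$, followed by (4.5), gives

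$$\bar z^j\cdot Hz^k\le\tfrac12\,b\cdot\bar z^j-\bar z^j\cdot T\bar x^k=\tfrac12\,b\cdot\bar z^j-\bar x^j\cdot C\bar x^k.$$

Substituting in (4.8) and using (4.7), we obtain

$$\bar x^j\cdot C\bar x^k+z^j\cdot Hz^k\le-\tfrac12\,b\cdot\bar z^j-\|\bar x^j\|_C^2-\|\bar z^j\|_H^2\le-\tfrac12\bar\varepsilon_j<0. \tag{4.9}$$

So the vectors $y^j=(C^{1/2}\bar x^j,H^{1/2}z^j)$, $j\in J$, have pairwise negative inner products.

We finish with the classical argument that limits the size of such a family (cf. [9]). If $J$ had at least $\dim\Phi+2$ elements, the points $\bar x^j$ would be affinely dependent. There would be numbers $\beta_j$, not all zero, with $\sum\beta_j=0$ and $\sum\beta_j\bar x^j=0$.

Put $z=\sum\beta_jz^j\in\operatorname{span}Z_0$. By (4.6), each vector $Hz^j+T\bar x^j$ is orthogonal to $Z_0$, so

$$\|z\|_H^2=-z\cdot T\sum\beta_j\bar x^j=0.$$

Thus $\sum\beta_jy^j=0$. The $\beta_j$ take both signs, and therefore

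$$0\le\Big|\sum_{\beta_j>0}\beta_jy^j\Big|^2=\sum_{\beta_j>0}\ \sum_{\beta_k<0}\beta_j|\beta_k|\;y^j\cdot y^k<0,$$

a contradiction. $\square$

**Proof of Theorem 2.** By (4.4), the points $\bar x^j$ and $z^j$ are minimizers of the kind considered in Proposition 3, with $(P,Q,\ell,w)$ equal to

$$(X,\ C,\ a,\ -T^*\bar z^j)\qquad\text{and}\qquad(Z,\ H,\ b,\ T\bar x^j),$$

respectively. We check that both vectors $w$ meet the requirements of that proposition when $\bar\varepsilon_j$ is small.

Under (A), inequalities (2.2) and (2.3) give

$$|\bar z^j\cdot Tx|\le\sqrt{2\rho\bar\varepsilon_j}\,\|x\|_C\ \text{ on }\operatorname{span}X,\qquad|z\cdot T\bar x^j|\le\sqrt{2\rho\bar\varepsilon_j}\,\|z\|_H\ \text{ on }\operatorname{span}Z.$$

These bounds supply both the orthogonality and the smallness.

Under (B), the subspace $V\cap\ker Q$ is trivial in both cases, and (2.3) gives $|\bar x^j|=O(\bar\varepsilon_j^{1/2})$. By (2.3) and Hoffman's bound, $\bar z^j$ is within $O(\bar\varepsilon_j)$ of $Z_0$, and $\|\bar z^j\|_H^2\le2\bar\varepsilon_j$. Since $\|\cdot\|_H$ is a norm on $\operatorname{span}Z_0$, we get $|\bar z^j|=O(\bar\varepsilon_j+\bar\varepsilon_j^{1/2})$. The implied constants do not depend on the run.

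In either case there is a $\delta>0$ such that $\bar\varepsilon_j\le\delta$ implies (4.6), and also (4.5) with $\Phi=X_0$.

Suppose now that $\bar\varepsilon_\nu\le\delta$, and put $i=\nu+d+1$. If $\bar\varepsilon_i>0$, then $0<\bar\varepsilon_j\le\delta$ for all $j$ in $J=\{\nu,\dots,i\}$. By (2.1), this set of $d+2$ indices satisfies the hypotheses of Proposition 4, which is impossible. Hence $\bar\varepsilon_i=0$.

By (2.3), $\|\bar x^i\|_C=0$. Under either hypothesis it follows that $z\cdot T\bar x^i=0$ for all $z\in Z$. Also $a\cdot\bar x^i=0$ by (4.5). So $L(\bar x^i,\cdot)=L(0,\cdot)$ on $Z$, which gives $F(\bar x^i)=\bar\alpha$ and $\varepsilon_i=0$. This proves (4.1).

Under (A), the remaining assertions follow from Theorem 1. Under (B), termination follows from the first part of [11, Theorem 5], which states that $\varepsilon_\nu\to0$ in every run when $C$ is positive definite. $\square$

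**Corollary.** *Fix $X$, $Z$, $T$ and positive definite matrices $C$ and $H_\omega$. For all $(c,h)$ outside a finite union of proper affine subspaces of $\mathbb R^n\times(\mathbb R^m)^\Omega$, the algorithm with rule (4.2) terminates from every initial polytope.*

**Proof.** Hypothesis (A) holds, so we need only locate the data for which strict complementarity fails. Put $A(x,z)=(Cx-T^*z,\ Tx+Hz)$. In the original coordinates,

$$(c,-h)=(a,b)-A(\bar x,\bar z).$$

The vector $(a,b)$ is orthogonal to $S-S$, where $S=X_0\times Z_0$ is a face of $X\times Z$. If strict complementarity fails, $(\bar x,\bar z)$ lies in a proper face $S'$ of $S$. Then $(c,-h)$ belongs to $(S-S)^\perp-A(\operatorname{aff}S')$. This affine subspace has codimension at least $\dim S-\dim S'\ge1$, and there are only finitely many pairs $(S,S')$. $\square$

With a longer memory and positive definite $C$, the primal half of strict complementarity is unnecessary.

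**Theorem 3.** *Let $C$ be positive definite, let $(\bar x,\bar z)$ be a saddle point with $\bar z\in\operatorname{ri}Z_0$, and assume (A) or (B). Let $N$ be the number of faces of $X$ that contain $\bar x$. Then every run with memory $(n+1)N$ terminates. In particular, every run with the cutting-plane rule terminates.*

**Proof.** If $\bar\varepsilon_j=0$, then $\bar x^j=\bar x$ by (2.3), and so $\varepsilon_j=0$. Suppose instead that $\bar\varepsilon_j>0$ for all $j$.

As in the proof of Theorem 2, we have $\bar\varepsilon_j\to0$, $\bar x^j\to0$, and $\bar z^j\cdot Tx\to0$ for each $x\in X$. Condition (4.6) holds for large $j$, since its derivation did not use $\bar x\in\operatorname{ri}X_0$.

Let $\Phi$ be a face of $X$ whose relative interior contains $\bar x^j$ for infinitely many $j$. Then $0\in\Phi$. For those $j$, the optimality of $\bar x^j$ gives

$$(a+C\bar x^j-T^*\bar z^j)\cdot x=0\quad\text{for all } x\in\Phi.$$

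Passing to the limit shows that $a\cdot x=0$ on $\Phi$. Hence $\Phi\subset X_0$, and those indices satisfy (4.5).

For large $j$, every $\bar x^j$ lies in the relative interior of such a face, and there are at most $N$ of them. Among $(n+1)N+1$ consecutive large indices, some $n+2$ therefore share a face. This contradicts Proposition 4. $\square$

Grouping iterates by smooth pieces is also used by Lin and Zhang [7], who derive linear rates for bundle methods from it.

## 5. Sharpness of the results

A single family of problems shows that both the factor in Theorem 1 and the memory in Theorem 2 are best possible.

**Theorem 4.** *For every $\rho>0$ and $n\ge1$, there is a problem with $X=\mathbb R^n$ and $C=I$ that satisfies (1.2) and has a strictly complementary saddle point with $d=n$, for which the following holds. For some $r\in(0,1)$, a run with memory $n$ satisfies*

$$\bar\varepsilon_{\nu+1}=r^2\bar\varepsilon_\nu>0\qquad\text{and}\qquad|\bar x^\nu-\bar x|=r^\nu\qquad\text{for all }\nu.$$

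*When $n=1$, one has $r=\rho/(1+\rho)$, so (3.1) holds with equality in every iteration.*

**Proof.** Put $\kappa=1+\rho$. Take one scenario, let $z=(y,\sigma)\in Z=\mathbb R^n\times\mathbb R_+$, and let

$$L(x,z)=\tfrac12|x|^2-y\cdot x-\tfrac1{2\rho}|y|^2-\tfrac\kappa\rho\,\sigma. \tag{5.1}$$

Condition (1.2) holds with equality. The unique minimizer of $L(\cdot,z)$ is $x=y$, and the unique maximizer of $L(x,\cdot)$ is $(-\rho x,0)$. Thus the standing assumptions hold, and

$$G(y,\sigma)=-\tfrac\kappa\rho\big(\tfrac12|y|^2+\sigma\big).$$

The origin is a strictly complementary saddle point, with $X_0=\mathbb R^n$ and $Z_0=\mathbb R^n\times\{0\}$.

For $r\in[0,1]$, let $B(r)$ be the matrix indexed by $0,\dots,n$ with zero diagonal and off-diagonal entries $r^{|j-k|}$. Its largest eigenvalue $\lambda(r)$ is continuous, with $\lambda(0)=0$ and $\lambda(1)=n$. We can therefore fix $r\in(0,1)$ such that $\lambda=\lambda(r)$ satisfies

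$$\lambda+\kappa r^2=\rho. \tag{5.2}$$

By the Perron–Frobenius theorem, $\lambda$ is positive and simple and has a positive eigenvector. Hence $I-B(r)/\lambda$ is the Gram matrix of unit vectors $e_0,\dots,e_n\in\mathbb R^n$ whose only linear relation, up to scale, has positive coefficients.

The bases $(e_0,\dots,e_{n-1})$ and $(e_1,\dots,e_n)$ have the same Gram matrix. So there is an orthogonal map $R$ with $Re_i=e_{i+1}$ for $0\le i<n$. Define $y_j=r^jR^je_0$ for all integers $j$. Then

$$|y_j|=r^j,\qquad y_j\cdot y_k=-r^{2j}/\lambda\quad\text{for } 0<j-k\le n. \tag{5.3}$$

The linear relation takes the form $y_j=-\sum_{i=1}^n\beta_iy_{j-i}$, with $\beta_i>0$ independent of $j$. Taking its inner product with $y_j$ shows that $\sum\beta_i=\lambda$.

For all integers $j$, set

$$\bar z^j=\big(y_j,\ \kappa r^{2j+2}/\lambda\big),\qquad z^j=(-\rho y_j,\,0),\qquad Z^j=\operatorname{co}\{\bar z^{j-1},z^{j-1},\dots,z^{j-n}\}.$$

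We claim that for $j\ge1$ these form a run of the algorithm, with $\bar x^j=y_j$. First,

$$\bar z^j=r^2\bar z^{j-1}+\frac{r^2}\rho z^{j-1}+\sum_{i=1}^n\frac{\beta_i}\rho z^{j-i}.$$

The coefficients are positive and sum to 1 by (5.2), so $\bar z^j\in Z^j$.

Next, $\nabla G(\bar z^j)$ is a multiple of $(y_j,1)$. By (5.3),

$$(y_j,1)\cdot\bar z^{j-1}=\rho r^{2j}/\lambda=(y_j,1)\cdot z^{j-i}\quad\text{for } i=1,\dots,n.$$

The linearization of $G$ at $\bar z^j$ is thus constant on $Z^j$, and $\bar z^j$ maximizes the concave function $G$ there. So $(y_j,\bar z^j)$ is a saddle point on $X\times Z^j$, and Step 2 returns $z^j$. This proves the claim, and the run has memory $n$ by construction.

The error $\bar\varepsilon_j=-G(\bar z^j)$ is a fixed positive multiple of $r^{2j}$. Finally, for $n=1$ we have $\lambda=r$, and (5.2) becomes $(\kappa r-\rho)(r+1)=0$. $\square$

**Remark.** Requiring $H$ to be positive definite does not lower the constant in (3.1). Take $n=1$ and subtract $\frac\theta2\sigma^2$ from (5.1), with $\theta>0$. This preserves (1.2), the saddle point and the formula for Step 2. Keep the same $Z^1$ and use $Z^{\nu+1}=\operatorname{co}\{\bar z^\nu,z^\nu\}$. At $\theta=0$, the function $G$ is strictly concave on each segment $Z^\nu$, so each iterate is continuous in $\theta$ there. For every fixed $\mu$, the ratio $\bar\varepsilon_{1+\mu}/\bar\varepsilon_1$ therefore tends to $\tau^\mu$ as $\theta\downarrow0$.

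It remains to show that the condition $\bar z\in\operatorname{ri}Z_0$ cannot be removed from Theorems 2 and 3, however much memory is used.

**Proposition 5.** *There is a problem with $X=\mathbb R$, $Z=\mathbb R^2_+$ and positive definite $C$ and $H$ on which a run with the cutting-plane rule does not terminate.*

**Proof.** Let

$$L(x,z)=\tfrac1{10}x^2-x(z_1-z_2)-\tfrac12|z|^2.$$

The unique saddle point is the origin, and $Z_0=Z$. The minimizer in $x$ is $5(z_1-z_2)$, the maximizer in $z$ is $(\max\{-x,0\},\max\{x,0\})$, and

$$G(z)=-\tfrac52(z_1-z_2)^2-\tfrac12|z|^2.$$

Put $W(z_1,z_2)=\frac13(z_2,z_1)$ and $p_k=W^k(1,0)$ for all integers $k$. Note that $G(Wz)=G(z)/9$. Consider the point

$$\hat z=\tfrac7{30}p_0+\tfrac{23}{30}p_1=\tfrac1{90}(21,23),\qquad\text{where}\quad-\nabla G(\hat z)=\tfrac1{90}(11,33).$$

The vector $-\nabla G(\hat z)$ has inner product $11/90$ with both $p_0$ and $p_1$. Since $p_{k-2}=9p_k$, its inner product with $p_k$ is larger for all $k<0$. So $\hat z$ is the unique maximizer of $G$ on $\operatorname{co}\{p_k\mid k\le1\}$. By scaling, $W^{\nu-1}\hat z$ is the unique maximizer on $\operatorname{co}\{p_0,\dots,p_\nu\}$.

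If $Z^\nu=\operatorname{co}\{p_0,\dots,p_\nu\}$, it follows that $\bar x^\nu=(-1)^\nu3^{-\nu-1}$ and $z^\nu=p_{\nu+1}$. Starting from $Z^1=\operatorname{co}\{p_0,p_1\}$, the cutting-plane rule therefore generates exactly these polytopes, and $\bar x^\nu\ne0$ for every $\nu$. $\square$
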